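# How Global Is the Convergence of dlADMM? A Sharp Threshold Given by the Reach of the Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

The dlADMM algorithm of Wang, Yu, Chen and Zhao trains a neural network by a backward sweep followed by a forward sweep. It was presented with a guarantee that its limit points are critical from every initialization, including for ReLU networks. We determine how much of this guarantee is true. Let $r$ be the reach of the graph of the activation, and let $\nu$ be the weight of the hidden-layer penalties. We assume a Lipschitz activation, nonnegative convex regularizers, a nonnegative convex loss with $H$-Lipschitz gradient, and an ADMM penalty $\rho>2H$. If the augmented Lagrangian is below $\nu r^2/2$ after some iteration, then every limit point is critical. This threshold cannot be raised for any non-affine, nondecreasing, piecewise $C^2$ Lipschitz activation. Below any higher level, we construct a data set and step parameters for which an open set of initializations converges linearly to a non-critical point, although every subproblem has a unique solution. For ReLU the threshold is zero, and the failure occurs with square loss and ordinary weight decay. For sigmoid, tanh and softplus it occurs without regularization. Skipping one update per hidden layer removes the need for the threshold.

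## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) trains a neural network by treating the inputs and outputs of its neurons as free variables [3]. The dlADMM algorithm [1, 2] updates these variables from the last layer to the first, and then from the first to the last. Its main theorem says that every limit point is critical if the penalty $\rho$ is large enough, whatever the initialization. The authors state that the hypotheses cover ReLU and leaky ReLU, and they leave sigmoid and tanh to future work.

Three questions remain. **1. Which activations are covered?** The theorem assumes that the pre-activation update is a continuous function of the other variables. As we observe in Section 4.1, this holds only for affine activations. **2. Is the conclusion true anyway?** A hypothesis can fail while the conclusion survives, or while the conclusion fails only under adversarial tie-breaking. **3. If it is false, what is the best true statement?**

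We answer these questions with one geometric quantity. The pre-activation update projects a point of the plane onto the graph of the activation. The *reach* $r$ of the graph is the distance up to which this projection is unique. Beyond that distance, the two sweeps can project onto different parts of the graph in every iteration. The layers below a neuron then see one value of its pre-activation, and the layers above see another. Each group of variables becomes stationary, but for a different state of the neuron.

Our contributions are as follows.

- **Convergence below the threshold.** For Lipschitz activations, nonnegative convex regularizers, a nonnegative smooth convex loss and $\rho>2H$, all limit points are critical once the augmented Lagrangian is below $\nu r^2/2$ (Theorem 1). This gives guarantees for sigmoid, tanh and softplus.
- **A matching lower bound.** For every non-affine, nondecreasing, piecewise $C^2$ Lipschitz activation, the statement is false at every higher level (Theorem 2). The examples have one hidden neuron, square loss and a convex quadratic regularizer. They exist for every $\nu>0$ and $\rho>2H$, and they fail on an open set of initializations without ever meeting a tie.
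- **A repair.** If the forward sweep skips the hidden pre-activations, the conclusion of Theorem 1 holds at every level.

The data and step parameters of the examples are chosen for the purpose and depend on $\nu$ and $\rho$. We do not claim that the failure is typical.

Section 2 reviews related work, and Section 3 describes the algorithm and its geometry. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the supplementary materials at the end.

## 2 Related Work

**Splitting methods for deep learning.** Taylor et al. [3] introduced the splitting that dlADMM builds on. The continuity hypothesis of [1] is retained in the extended version [2]. Gao et al. [6] analyze multiaffine reformulations, in which ReLU has to be smoothed or approximated. Zeng et al. [5] prove convergence of a different ADMM for sigmoid-type activations. The closest positive result is that of Zeng et al. [4]. They prove convergence of block coordinate descent for a class of activations that includes ReLU, with a proximal term in the pre-activation update. The dlADMM algorithm has no such term, and we show that its absence matters.

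**Nonconvex ADMM and its counterexamples.** Our descent estimate is that of [1], which follows the pattern of Wang et al. [7]. Themelis and Patrinos [8] give tight penalty thresholds for two-block ADMM. Lin et al. [9] use the prox-regularity radius of a constraint set to keep projections unique. They also give two-cycles with unique subproblem solutions at large penalties. Our examples behave differently: the iterates converge, the constraint residual vanishes, and the augmented Lagrangian is monotone from the first iteration on.

**Coordinate descent.** Powell [10] showed that cyclic coordinate descent can approach a loop of non-stationary points. Uniqueness of block minimizers is a classical remedy [11]. In our examples uniqueness holds at every iterate and fails at the limit. Xiao et al. [12] study the worst-case speed of symmetrized update orders on quadratic problems. The notion of reach is due to Federer [13]. We know of no earlier counterexample to the critical-point guarantee of dlADMM, and of no sharp criterion for it in terms of the activation.

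## 3 The dlADMM Algorithm

### 3.1 Problem Formulation

The network has $L\ge2$ layers, weights $W_l$, biases $b_l$, pre-activations $z_l$ and outputs $a_l$. Samples are stored as columns, $a_0$ is the input matrix, and a bias is added to every column. Matrix norms are Frobenius norms. Put $s_l=W_la_{l-1}+b_l$.

**Problem 1** (Problem 2 in [1]). Subject to $z_L=s_L$, minimize
$$F=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\frac\nu2\sum_{l=1}^{L-1}\big(\|z_l-s_l\|^2+\|a_l-f(z_l)\|^2\big).$$

We write $\hat F$ for $F$ with $z_L$ replaced by $s_L$. The augmented Lagrangian is
$$L_\rho=F+\langle u,z_L-s_L\rangle+\frac\rho2\|z_L-s_L\|^2,$$
and $\phi=L_\rho-R-\sum_l\Omega_l$. A point $X=(W,b,z,a,u)$ is *critical* if $0\in\partial L_\rho(X)$, where $\partial$ is the limiting subdifferential [14].

### 3.2 The Backward and Forward Sweeps

One iteration maps $X^k$ to $X^{k+1}$ as follows.

1. **Backward sweep.** Update $z_L,b_L,W_L$. Then, for $l=L-1,\dots,1$, update $a_l,z_l,b_l,W_l$.
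2. **Forward sweep.** For $l=1,\dots,L-1$, update $W_l,b_l,z_l,a_l$. Then update $W_L,b_L,z_L$.
3. **Dual step.** Set $u\leftarrow u+\rho(z_L-s_L)$.

A bar marks a value from the backward sweep. The updates of $z_l$ and $b_l$ minimize $L_\rho$ exactly. (The bias step in [1] is written for one sample, where it is this exact minimization.)

The updates of $W_l$ and $a_l$ use a model of $\phi$: its linearization plus $\frac\theta2\|\cdot\|^2$, centered at the current value. They minimize this model, with $\Omega_l$ added in the case of $W_l$. The parameter $\theta$ starts from a trial value. It is multiplied by a fixed factor greater than one until the model is at least $\phi$ at the new point.

### 3.3 The Pre-activation Update as a Projection

Let $Q(z)=(z,f(z))$, let $\Gamma=Q(\mathbb R)$ be the graph of $f$, and let $d(P)=\operatorname{dist}(P,\Gamma)$. For $l<L$, the update of $z_l$ separates over entries:
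$$\begin{aligned}Q(\bar z_l^{k+1})&\text{ is a nearest point of }\Gamma\text{ to }(s_l^{k},\bar a_l^{k+1}),\\ Q(z_l^{k+1})&\text{ is a nearest point of }\Gamma\text{ to }(s_l^{k+1},\bar a_l^{k+1}).\end{aligned}\tag{1}$$

A *tie* is a point of the plane with more than one nearest point on $\Gamma$. The *reach* is
$$r=\inf\{d(P):P\text{ is a tie}\}\in[0,\infty].$$
We use two classical facts.

- A nonempty closed subset of the plane without ties is convex (the Bunt–Motzkin theorem [15, Ch. 12]). Hence $r=\infty$ exactly when $f$ is affine.
- For $d_1<r$, the nearest-point map is Lipschitz on $\{P:d(P)\le d_1\}$ [13, Theorem 4.8(8)].

Also, if $Q$ is a nearest point to $P$, then $Q$ is the only nearest point to each point strictly between $P$ and $Q$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Objective and parameters).** The functions $R$ and $\Omega_l$ are finite, convex and nonnegative. The gradient $\nabla R$ is $H$-Lipschitz, and $\rho>2H$. The activation $f$ is Lipschitz. The trial values of $\theta$ lie in a fixed compact subset of $(0,\infty)$.

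**Assumption 2 (Activation, used for the lower bound only).** The function $f$ is Lipschitz, nondecreasing, not affine, and $C^2$ outside a finite set.

The analysis in [1] instead assumes that (1) has a continuous solution and that $F$ is coercive on the feasible set. Neither hypothesis is available.

- If $f$ is not affine, there is a tie $P$. Approaching $P$ along the segments from two of its nearest points gives two different limits of the projection. So (1) has no continuous solution.
- Take all weights to be zero, $b_1=z_1=t\mathbf 1$ and $a_1=f(z_1)$, and fix the other variables feasibly. Then $F$ is constant as $t\to\infty$.

Our examples therefore do not contradict the theorem of [1] as a formal implication. They show that its conclusion fails for the activations it was meant to cover. Their iterates converge, so the failure is not an escape to infinity.

### 4.2 Key Properties

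Let $D_k$ be the sum of the squared norms of all individual changes made to the $W_l$, $b_l$, $a_l$ and $z_L$ between $X^k$ and $X^{k+1}$. The convergence rate in [1] concerns $\min_{i\le k}D_i$. The hidden pre-activations do not appear in this quantity.

The following properties hold under Assumption 1 and are proved in Appendix A.

**Property 1 (Descent).** There is $C_1>0$ such that, for all $k\ge1$,
$$u^k=-\nabla R(z_L^k),\qquad L_\rho(X^k)\ge\hat F(X^k),\qquad L_\rho(X^k)-L_\rho(X^{k+1})\ge C_1D_k.$$

**Property 2 (Subgradient bound).** Suppose that $L_\rho(X^{k_0})<\nu r^2/2$ for some $k_0\ge1$, or that the forward sweep skips $z_1,\dots,z_{L-1}$. For every bounded set $\mathcal B$ there is $C$ such that
$$\operatorname{dist}(0,\partial L_\rho(X^{k+1}))\le C\sqrt{D_k}$$
for all large $k$ with $X^{k+1}\in\mathcal B$.

**Theorem 1 (Convergence below the threshold).** *Let Assumption 1 hold, and suppose that $L_\rho(X^{k_0})<\nu r^2/2$ for some $k_0\ge1$. Then every limit point of dlADMM is critical. If the iterates are bounded, then*
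$$\min_{1\le i\le k}\operatorname{dist}(0,\partial L_\rho(X^i))^2=o(1/k).$$
*If the forward sweep skips $z_1,\dots,z_{L-1}$, both conclusions hold without the condition on $L_\rho$.*

*Proof.* Property 1 and $\hat F\ge0$ give $\sum_kD_k<\infty$. Apply Property 2 along a convergent subsequence. Since $L_\rho$ is locally Lipschitz, $\partial L_\rho$ has closed graph, so the limit is critical. For bounded iterates the squared distances are summable, and the running minimum of a nonnegative summable sequence is $o(1/k)$. ∎

### 4.3 The Threshold Is Sharp

The examples have two inputs, one hidden neuron and one output. Write $(w,b)$ for the first layer, $(v,c)$ for the second, and $o=z_2$. Sample $i$ has data $(x_i,y_i)\in\mathbb R^2\times\mathbb R$ and variables $(z_i,a_i,o_i,u_i)$, and $s_i=w\cdot x_i+b$. We use the square loss, so $H=1$. Then $L_\rho=\Omega(w,v)+\sum_iJ_i$, where
$$J_i=\tfrac12(o_i-y_i)^2+\tfrac\nu2|(s_i,a_i)-Q(z_i)|^2+u_i(o_i-va_i-c)+\tfrac\rho2(o_i-va_i-c)^2.$$
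The regularizer has the form
$$\Omega=\tfrac\lambda2\big(|w-\tilde w|^2+(v-\tilde v)^2\big),\qquad\lambda\ge0.\tag{2}$$
Ordinary weight decay is the case $\tilde w=0$, $\tilde v=0$.

**Theorem 2 (Failure above the threshold).** *Let $f$ satisfy Assumption 2, and let $\nu>0$, $\rho>2$ and $E>\nu r^2/2$. There exist a finite data set, a regularizer (2), constant trial parameters, a point $X^*$, a constant $g_0>0$ and a nonempty open set of initial points such that every run started in this set has the following properties.*

1. *$L_\rho(X^k)<E$ for all $k\ge0$.*
2. *Every subproblem has a unique solution, and every first trial is accepted.*
3. *$X^k\to X^*$ R-linearly, and $|\partial L_\rho(X^k)/\partial b|\ge g_0$ for all $k\ge0$. The limit $X^*$ is not critical, even in the sense of Clarke.*

*For sigmoid, tanh and softplus, one can take $\Omega=0$. For ReLU, one can take ordinary weight decay. If statement 1 is dropped, its coefficient can be any prescribed $\lambda>0$.*

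The idea is to start from a training problem on which dlADMM converges along one slow direction, and to add a single sample. The new sample converges to a tie. Its input is chosen so that each iteration crosses the curve of ties once in each direction. We need two definitions.

A tie $P^\circ$ is *regular* if it has exactly two nearest points $Q(z_1)$ and $Q(z_2)$, with $z_1<z_2$, and each $z_i$ satisfies one of the following conditions.

- **(S)** $f$ is $C^2$ near $z_i$, and $z\mapsto|P^\circ-Q(z)|^2$ has positive second derivative at $z_i$.
- **(C)** For all $P$ near $P^\circ$, the point $z_i$ is the unique minimizer of $|P-Q(z)|$ on a fixed neighborhood of $z_i$.

For $P$ near a regular tie, $|P-Q(z)|$ has a unique minimizer $\zeta_i(P)$ on a fixed interval around $z_i$. The functions $\zeta_i$ and $f\circ\zeta_i$ are $C^1$, by the implicit function theorem in case (S) and because they are constant in case (C). Every nearest point to $P$ is $Q(\zeta_1(P))$ or $Q(\zeta_2(P))$.

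A critical point $X^\circ$ of a one-neuron problem is *nondegenerate* if both of the following hold.

- For each sample $j$, the point $Q(z_j)$ is the only nearest point to $(s_j,a_j)$, and $f$ is $C^2$ near $z_j$.
- The Hessian of $\hat F$ is positive definite.

Through such a point passes a $C^1$ curve $X(v)$ on which all partial derivatives of $L_\rho$ vanish, except possibly the one in $v$. Primes on $w$ and $c$ denote derivatives along this curve at $X^\circ$. A *base of gain $M$* is a problem together with a nondegenerate critical point such that $v^\circ=M$ and the vectors $w^\circ$ and $w'$ are linearly independent.

The next three lemmas assume that $f$ satisfies Assumption 2 and that $\rho>2$. They are proved in Appendices B, C and D.

**Lemma 1 (Regular ties).** Every tie is a limit of regular ties.

**Lemma 2 (One extra sample).** Let $P^\circ$ be a regular tie and let $\delta>0$. There is $M_0$ such that the following holds for every base of gain $M\ge M_0$ and every sufficiently large $n$. Repeat each sample of the base $n$ times, and multiply its regularizer by $n$. Then one further sample and constant trial parameters can be chosen so that, on a nonempty open set of initial points, statements 2 and 3 of Theorem 2 hold and
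$$L_\rho(X^k)\le n\hat F(X^\circ)+\tfrac\nu2d(P^\circ)^2+\delta\qquad(k\ge0).$$

**Lemma 3 (Bases).** For every $M>0$ there is a base of gain $M$ with $\hat F(X^\circ)=0$. For sigmoid, tanh and softplus it can have $\Omega=0$. For ReLU there is also a base of gain $M$ with ordinary weight decay, where $\hat F(X^\circ)$ need not vanish.

*Proof of Theorem 2.* By the definition of $r$ and Lemma 1, there are a regular tie $P^\circ$ and $\delta>0$ with $\frac\nu2d(P^\circ)^2+\delta<E$. Apply Lemma 2 to a base with $\hat F(X^\circ)=0$. This proves every claim except those about ReLU with weight decay.

For these, apply Lemma 2 to the last base of Lemma 3, and then rescale. Multiply the data and the variables $b,c,z,a,o,u$ by $\kappa>0$. Multiply $\lambda$ and the trial parameters of $w$ and $v$ by $\kappa^2$. Since ReLU is positively homogeneous, runs are mapped to runs and $L_\rho$ is multiplied by $\kappa^2$. A small $\kappa$ gives statement 1. Alternatively, $\kappa$ can be chosen to give any prescribed $\lambda$. ∎

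The construction also rules out iteration bounds near these data sets.

**Corollary 1.** *In the setting of Theorem 2, fix $K\ge1$ and $\varepsilon>0$. There is a nonempty open set of pairs (data set, initial point), arbitrarily close to the example, on which*
$$\operatorname{dist}(0,\partial L_\rho(X^k))>g_0/2\quad\text{for all }k\le K,\qquad D_K<\varepsilon.$$

*Proof.* Start at a late iterate of the example, so that $D_K<\varepsilon$. Along the run, all subproblems have unique solutions, and the trial parameters strictly exceed the block curvatures (Appendix C). Hence any finite number of iterations depends continuously on the data and the initial point. ∎

Thus a stopping rule based on $D_k$ can be misled on an open set of data, at any tolerance.

## 5 Examples

### 5.1 Thresholds for Common Activations

For a $C^2$ activation, put $S=f'/\sqrt{1+f'^2}$. Then $S'$ is the signed curvature of $\Gamma$, and $r=1/\sup|S'|$.

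To see this, let $Q(z)$ be a nearest point to $P=(s,a)$. Then $z-s=\pm d(P)S(z)$, where the sign depends only on the side of $\Gamma$ containing $P$. Two nearest points therefore give $|S'|=1/d(P)$ somewhere, by the mean value theorem. Conversely, the reach never exceeds a radius of curvature.

For ReLU and leaky ReLU, the bisector of the corner consists of ties, so $r=0$.

| Activation | Reach $r$ | Threshold $\nu r^2/2$ |
|---|---|---|
| ReLU, leaky ReLU | $0$ | $0$ |
| tanh | $\approx1.97$ | $\approx1.94\,\nu$ |
| softplus | $3\sqrt3$ | $13.5\,\nu$ |
| sigmoid | $\approx10.8$ | $\approx58.5\,\nu$ |
| affine | $\infty$ | $\infty$ |

Suppose that $X^0$ comes from a forward pass and that $u^0=-\nabla R(z_L^0)$. Then Property 1 holds from $k=0$, and $L_\rho(X^0)$ is the ordinary regularized training objective. If $r>0$, Theorem 1 therefore applies whenever $\nu>2L_\rho(X^0)/r^2$.

### 5.2 The Mechanism on Two Samples

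The following fixed point can be checked by hand. Take ReLU, $\nu=1$, weight decay $\lambda=(1+\sqrt2)/2$, and two samples with arbitrary inputs. Set
$$w=0,\quad b=1-\sqrt2,\quad v=1,\quad c=0,\quad a=o=\Big(1,-\tfrac1{\sqrt2}\Big),\quad u=\tfrac1{\sqrt2}(1,-1),\quad y=o+u.$$

The second sample has $z=b$. The first is at a tie, with solutions $z=b$ and $z=1-1/\sqrt2$. With the first solution, the derivatives of $L_\rho$ in $w$ and $b$ vanish. With the second, the derivatives in $a,v,c,o,u$ vanish.

If the backward sweep takes the first solution and the forward sweep takes the second, no other variable moves. Yet $\partial L_\rho/\partial b=-1/\sqrt2$ after every iteration. This example relies on inconsistent tie-breaking. In Theorem 2, the dynamics force the same two choices.

## 6 Conclusion and Future Work

For the activations in Assumption 2, the value $\nu r^2/2$ is the exact level of the augmented Lagrangian up to which dlADMM guarantees critical limit points. The guarantee is global for affine activations, holds on an explicit sublevel set for sigmoid, tanh and softplus, and holds at no positive level for ReLU. The cause is the second update of the hidden pre-activations, and removing that update restores the guarantee.

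Our lower bound does not cover non-monotone activations such as GELU. We also have not shown that its open set of initial points contains a forward-pass initialization. Both questions are left open.

# Supplementary Materials

## A Proofs of the Properties

**Proof of Property 1.** The optimality condition for the forward update of $z_L$, together with the dual step, gives $u^k=-\nabla R(z_L^k)$. At $X^k$, smoothness of $R$ then gives
$$R(s_L)\le R(z_L)+\langle u,z_L-s_L\rangle+\tfrac H2\|z_L-s_L\|^2.$$
Hence $L_\rho(X^k)\ge\hat F(X^k)$.

An accepted update of $W_l$ or $a_l$ lowers $L_\rho$ by at least $\theta/2$ times the squared step. This holds because the model is $\theta$-strongly convex, agrees with the objective at the old point, and majorizes it at the new point. An update of $b_l$ lowers $L_\rho$ by at least $\min(\nu,\rho)/2$ times the squared step. An update of a hidden $z_l$ does not raise it.

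The two updates of $z_L$ lower $L_\rho$ by at least $\frac\rho2\Sigma$, where
$$\Sigma=\|\bar z_L^{k+1}-z_L^k\|^2+\|z_L^{k+1}-\bar z_L^{k+1}\|^2.$$
The dual step raises it by $\|u^{k+1}-u^k\|^2/\rho\le2H^2\Sigma/\rho$. Since $\rho>2H$, we have $\rho/2>2H^2/\rho$, and the claim follows. ∎

The proof is unchanged if some of the variables $W_l$, $b_l$ or hidden $z_l$ are held fixed. It is also unchanged if a hidden entry of $z_l$ is minimized over a fixed interval that contains its current value.

**Proof of Property 2.** We first note that $\partial L_\rho$ is the product of the partial subdifferentials. The only nonsmooth term coupling two blocks is $-\nu\langle a_l,f(z_l)\rangle$. At a given point $X^*$, it is the sum of a function of $a_l$, a function of $z_l$, and
$$-\nu\langle a_l-a_l^*,f(z_l)-f(z_l^*)\rangle.$$
The last term is strictly differentiable at $X^*$ with zero derivative. The product formula follows from [14, 10.5 and 10.10].

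By Property 1, $D_k\to0$. Let $k$ be large, with $X^{k+1}\in\mathcal B$. All values taken by $W,b,a,z_L,u$ during the iteration are within $O(\sqrt{D_k})$ of their final values. In particular, $\|s_l^{k+1}-s_l^k\|=O(\sqrt{D_k})$. The function $\phi$ is quadratic in each $W_l$ and each $a_l$, with Hessian bounded in terms of $W$ and $a$. So the accepted values of $\theta$ are bounded.

We claim that
$$\|z_l^{k+1}-\bar z_l^{k+1}\|=O(\sqrt{D_k})\qquad(l<L).\tag{3}$$
This is trivial if the forward update is skipped. Otherwise, for $k\ge k_0$, Property 1 puts every entry of $(s_l^k,a_l^k)$ within distance
$$d_0=\sqrt{2L_\rho(X^{k_0})/\nu}<r$$
of $\Gamma$. Fix $d_1\in(d_0,r)$. For large $k$, both points in (1) lie within $d_1$ of $\Gamma$ and within $O(\sqrt{D_k})$ of each other. Federer's Lipschitz bound gives (3).

Thus every state in the forward sweep is within $O(\sqrt{D_k})$ of $X^{k+1}$. The partial gradients of $\phi$ in $W_l,b_l,a_l,z_L$ are Lipschitz on bounded sets. The optimality conditions of the forward updates therefore give partial subgradients of size $O(\sqrt{D_k})$ at $X^{k+1}$. Also, $\nabla_uL_\rho(X^{k+1})=(u^{k+1}-u^k)/\rho$.

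Finally, consider $L_\rho$ as a function of a hidden $z_l$, with the other variables at $X^{k+1}$. It differs from the function that $z_l^{k+1}$ minimizes by a function with Lipschitz constant $O(\sqrt{D_k})$. This holds for both variants of the algorithm. The sum rule [14, 10.10] gives the remaining partial subgradient. ∎

## B Proof of Lemma 1

Let $P_0=(s_0,a_0)$ be a tie with nearest points $Q(z_-)$ and $Q(z_+)$. Fix $t$ with $z_-<t<z_+$. For $P=(s,a)$, define
$$G(P,z)=s(z-t)+af(z)-\tfrac12|Q(z)|^2,\qquad\bar G(P)=\max_zG(P,z),\qquad\psi(a)=\min_s\bar G(s,a).$$
The maximizers of $G(P,\cdot)$ correspond exactly to the nearest points to $P$. The function $\bar G$ is finite and convex. Evaluating $G$ at $z_\pm$ gives
$$\bar G(s,a)\ge\bar G(P_0)+\min(t-z_-,z_+-t)\,|s-s_0|-C|a-a_0|.$$
Hence $\psi$ is finite and convex, and $\psi(a_0)=\bar G(P_0)$. The minimum is attained, and any choice of minimizers $s(a)$ tends to $s_0$ as $a\to a_0$. Put $P(a)=(s(a),a)$.

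For $z<t<z'$, choose $\beta\in(0,1)$ with $\beta z+(1-\beta)z'=t$. The expression
$$\ell_{z,z'}(a)=\beta G(P,z)+(1-\beta)G(P,z')$$
does not depend on $s$, so it is an affine minorant of $\psi$. Its slope $m(z,z')$ is the height above $t$ of the chord from $Q(z)$ to $Q(z')$. Likewise, $\ell_t(a)=G(P,t)$ is an affine minorant with slope $f(t)$.

**A family of ties.** The open chord from $Q(z_-)$ to $Q(z_+)$ misses $\Gamma$, so $m(z_-,z_+)\ne f(t)$. Since $\ell_{z_-,z_+}(a_0)\ge\ell_t(a_0)$, we have $\psi>\ell_t$ on an open half-line $I$ with endpoint $a_0$.

For $a\in I$, the point $t$ is not a maximizer at $P(a)$. There are maximizers on both sides of $t$, since otherwise a small change of $s$ would lower $\bar G$. So $P(a)$ is a tie.

**Finitely many exceptions.** Let $e$ be one of the finitely many points near which $f$ is not $C^2$. The regular normal cone $N_e$ of $\Gamma$ at $Q(e)$ is a closed convex cone in the plane. Its boundary lies in at most two rays. Each ray from $Q(e)$ contains at most one tie having $Q(e)$ as a nearest point.

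After discarding finitely many values of $a$, we may therefore assume that $P(a)-Q(e)\in\operatorname{int}N_e$ whenever $Q(e)$ is a nearest point to $P(a)$. In that case,
$$\langle P-Q(e),Q(z)-Q(e)\rangle\le0$$
for all $P$ near $P(a)$ and all $z$ near $e$. This gives condition (C).

**Exactly two nearest points.** A convex function on the line has a second-order expansion almost everywhere. Choose such a point $a\in I$, not discarded and as close to $a_0$ as we wish.

For every pair of maximizers $z<t<z'$ at $P(a)$, the minorant $\ell_{z,z'}$ touches $\psi$ at $a$. Hence $m(z,z')=\psi'(a)$. A third maximizer would give two chords with a common endpoint that both pass through $(t,\psi'(a))$. Three points of a circle would then be collinear, which is impossible. So there are exactly two maximizers, $z_1<t<z_2$.

**Condition (S).** Suppose that $f$ is $C^2$ near $z_1$; the argument for $z_2$ is symmetric. Let
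$$g(z)=\bar G(P(a))-G(P(a),z)=\tfrac12\big(|P(a)-Q(z)|^2-d(P(a))^2\big).$$
For $z$ near $z_1$ and small $|h|$, there is a constant $C>0$ such that
$$\psi(a)-\beta g(z)+m(z,z_2)h=\ell_{z,z_2}(a+h)\le\psi(a+h)\le\psi(a)+m(z_1,z_2)h+Ch^2.$$
Optimizing over $h$ gives
$$g(z)\ge\frac{(m(z,z_2)-m(z_1,z_2))^2}{4C}.$$

The derivative of $m(\cdot,z_2)$ at $z_1$ is $\beta$ times the difference between $f'(z_1)$ and the slope of the chord. This is nonzero, because $\Gamma$ is tangent to the circle at $Q(z_1)$ and a chord is not. Therefore $g''(z_1)>0$, and $P(a)$ is regular. ∎

## C Proof of Lemma 2

For a one-neuron problem, denote the trial parameters of $w$, $v$ and $a$ by $\theta_w$, $\theta_v$ and $\tau$. The first trials are accepted whenever
$$\theta_w>\nu\sum_j|x_j|^2,\qquad\theta_v>\rho\sum_ja_j^2,\qquad\tau>\nu+\rho v^2,\tag{4}$$
because these quantities bound the block Hessians of $\phi$.

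### C.1 Linear Stability

**Lemma 4.** Let $X^\circ$ be a nondegenerate critical point at which (4) holds. Then $\nabla^2L_\rho(X^\circ)$ is nonsingular. The iteration map $T$ is $C^1$ near $X^\circ$, and its Jacobian $A$ at $X^\circ$ has spectral radius less than one.

The same holds if some of $w,b,v,c,z_j$ are held fixed, or if $z_j$ is confined to an interval around $z_j^\circ$. The hypotheses are then required only for the restricted problem.

*Proof.* Use the coordinates $e_j=o_j-va_j-c$ in place of $o_j$. For a vector in the kernel of $\nabla^2L_\rho$, the $u$-rows force its $e$-part to vanish. Positive definiteness of $\nabla^2\hat F$ then forces its other primal parts to vanish. Finally, the $e$-rows force its $u$-part to vanish. So the Hessian is nonsingular.

Each update of $z_j$ is $C^1$ by the implicit function theorem, so $T$ is $C^1$. Write $D_k=|Y(X^k)|^2$, where the $C^1$ map $Y$ lists the individual steps. Let $B$ be its Jacobian at $X^\circ$.

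The point $X^\circ$ is a local minimizer of $\hat F$ and a critical point of $L_\rho$. For each $K$ and all $X$ sufficiently close to $X^\circ$, Property 1 therefore gives
$$C_1\sum_{k=1}^K|Y(T^kX)|^2\le L_\rho(TX)-L_\rho(X^\circ)\le C|X-X^\circ|^2,$$
where $C$ does not depend on $K$. Put $X=X^\circ+t\xi$, divide by $t^2$, and let $t\to0$. We obtain $\sum_{k\ge1}|BA^k\xi|^2<\infty$ for every real $\xi$, and hence for every complex $\xi$.

Suppose that $A\xi=\mu\xi$ with $|\mu|\ge1$. Then $B\xi=0$, so no linearized step moves $w,b,v,c,a$ or $o$. Since $u=y-o$ after an iteration, we have $\xi_u=-\xi_o$. Thus $u$ does not move either.

If $\mu\ne1$, all these components of $\xi$ vanish. The linearized update of $z$ then returns zero, so $\xi=0$.

If $\mu=1$, both linearized updates of $z$ have the same arguments and return $\xi_z$. All linearized optimality conditions then hold at $\xi$, which means $\nabla^2L_\rho(X^\circ)\xi=0$. Again $\xi=0$. ∎

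### C.2 The Construction

**Step 1: choice of the tie.** Near $P^\circ$, put $\gamma=f\circ\zeta_2$ and
$$\Delta(P)=\tfrac12|P-Q(\zeta_1(P))|^2-\tfrac12|P-Q(\zeta_2(P))|^2.$$
The unique nearest point is $Q(\zeta_1)$ where $\Delta<0$, and $Q(\zeta_2)$ where $\Delta>0$. Moreover,
$$\nabla\Delta=Q(\zeta_2)-Q(\zeta_1)=:(p,q).$$
Clearly $p>0$. Also $q>0$ at a tie. Otherwise monotonicity would make $f$ constant between $\zeta_1$ and $\zeta_2$, and there would be nearer points on $\Gamma$. The ties near $P^\circ$ therefore form a $C^1$ curve $s=\hat s(a)$, and they are regular.

Choose $M_0$ so large that the following hold near $P^\circ$ for all $M\ge M_0$.

- **(a)** The function $(z,a)\mapsto\frac{M^2}2a^2+\frac\nu2|(s,a)-Q(z)|^2$ has positive definite Hessian at $z=\zeta_2(s,a)$. In case (C), only $a$ is treated as a variable.
- **(b)** $\Lambda:=M^2+\nu(1-\partial_a\gamma)>0$ and $p\Lambda+q\nu\,\partial_s\gamma>0$.
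- **(c)** The function $a\mapsto\nu(a-\gamma(\hat s(a),a))-M^2a$ is strictly decreasing.
- **(d)** $\nu^2d(P^\circ)^2/(2M^2)<\delta/2$.

Fix a base of gain $M\ge M_0$. By (c), there is a tie $P^*=(s^*,a^*)$, as close to $P^\circ$ as we wish, such that
$$\nu(a^*-\gamma(P^*))\ne M^2(a^*+c').\tag{5}$$
From now on, $p$, $q$, $\Lambda$ and the derivatives of $\gamma$ are evaluated at $P^*$.

**Step 2: the guided iteration.** Give the extra sample the index $0$. Fix $\theta_w$ and $\tau$ satisfying (4) for the base. The parameter $\theta_v$ is chosen in Step 3. On the enlarged problem we use the trial parameters $n\theta_w$, $n\theta_v$ and $\tau$.

The *guided iteration* takes the same steps as dlADMM with these parameters, except that the backward update of $z_0$ always uses $\zeta_1$ and the forward update always uses $\zeta_2$. If $\zeta_2$ satisfies (C), we fix $z_0$ at that constant and omit it from the state. The guided iteration is then a $C^1$ map.

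First consider states in which the $n$ copies of each base sample agree. The shared variables $w,b,v,c$ are updated from $L_\rho^{\rm base}+\epsilon J_0$, where $\epsilon=1/n$, with parameters $\theta_w$ and $\theta_v$. The variables of sample $i$ are updated from $J_i$. This map also makes sense for $\epsilon=0$, and its Jacobian is continuous in the state, in $\epsilon$ and in $(x_0,y_0)$.

Suppose that $w\cdot x_0+b=s^*$, and set
$$z_0=\zeta_2(P^*),\quad a_0=a^*,\quad o_0=va^*+c,\quad u_0=\frac{\nu(a^*-\gamma(P^*))}v,\quad y_0=o_0+u_0.\tag{6}$$
Then all four partial derivatives of $J_0$ in $(z_0,a_0,o_0,u_0)$ vanish. (In case (C), $z_0$ is omitted.) For $\epsilon=0$, the point $X^\circ$ together with (6) is therefore a fixed point.

**Step 3: a slow direction.** Take $\epsilon=0$, and put $h=1/(\theta_v+\lambda)$. Each update of $v$ is
$$v\leftarrow v-h\,\partial L^{\rm base}_\rho/\partial v,$$
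which also makes sense for $h=0$.

The Jacobian at the fixed point is block triangular. Its diagonal blocks are the Jacobian $A(h)$ of the base and the Jacobian $A_0$ of sample $0$ with the shared variables fixed. When the shared variables are fixed, the backward value of $z_0$ is overwritten before it is used. So Lemma 4 applies to $A_0$, by (a), and its spectral radius is less than one.

The same is true of $A_1$, the Jacobian of the base with all four shared variables fixed. Neither $A_0$ nor $A_1$ depends on $h$ or on the choice of $x_0$.

At $h=0$, the variable $v$ does not move. By Lemma 4, the matrix $A(0)$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. The curve $X(v)$ consists of fixed points, so its tangent is the corresponding eigenvector.

For small $h>0$, this eigenvalue continues to a simple real eigenvalue $\mu=\mu(h)$. It strictly exceeds the moduli of the other eigenvalues of $A(h)$ and of all eigenvalues of $A_0$ and $A_1$. Applying Lemma 4 to $A(h)$ gives $0<\mu<1$.

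Normalize the eigenvector $\xi$ by $\xi_v=1$. It depends continuously on $h$. For small $h$, its component $\xi_w$ is linearly independent of $w^\circ$.

**Step 4: choice of the input.** Since $\mu$ is not an eigenvalue of $A_0$, the vector $\xi$ extends uniquely to an eigenvector that includes sample $0$. Along this eigenvector, the first-order change of $s_0$ is
$$\sigma=\xi_w\cdot x_0+\xi_b.$$
By linear independence, we can choose $x_0$ to give any value of $\sigma$ while keeping $w^\circ\cdot x_0+b^\circ=s^*$.

Let $\alpha$ be the first-order change of the backward value $\bar a_0$ along the eigenvector. The updates of sample $0$ depend on $x_0$ only through $s_0$. Hence
$$\alpha=\alpha_0(h)+\alpha_1(h)\sigma,$$
with coefficients that are continuous at $h=0$.

At $h=0$, the eigenvector is tangent to a curve of fixed points parametrized by $v$. On this curve $\bar a_0=a_0$ and
$$\nu\big(a_0-\gamma(s_0,a_0)\big)=v(y_0-va_0-c).$$
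The curve exists because $\Lambda>0$. Differentiating in $v$ gives
$$\Lambda\alpha=\nu\,\partial_s\gamma\;\sigma+u_0-M(a^*+c').$$
Thus $\alpha_0(0)\ne0$ by (5), and $p+q\alpha_1(0)>0$ by (b).

Fix $h>0$ small enough for all the preceding statements, and so that $\alpha_0\ne0$ and $\frac{1+\mu}2p+q\alpha_1>0$. Choose $x_0$ so that
$$\sigma=-\frac{q\alpha_0}{\frac{1+\mu}2p+q\alpha_1}\ne0.$$
Then $q\alpha=-\frac{1+\mu}2p\sigma$.

By (1), the correct branch in the backward sweep is determined by the sign of $\Delta(s_0^k,\bar a_0^{k+1})$. In the forward sweep it is determined by the sign of $\Delta(s_0^{k+1},\bar a_0^{k+1})$. Regard both as $C^1$ functions of $X^k$ under the guided iteration. They vanish at the fixed point, and their derivatives along $\xi$ are respectively
$$p\sigma+q\alpha=\tfrac{1-\mu}2p\sigma,\qquad p\mu\sigma+q\alpha=-\tfrac{1-\mu}2p\sigma.\tag{7}$$
After replacing $\xi$ by $-\xi$ if necessary, the first derivative is negative and the second is positive.

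**Step 5: finitely many copies.** Call the input just chosen $x_0^\circ$. For a base state $X$ near $X^\circ$, put
$$x_0(X)=x_0^\circ+\frac{s^*-w\cdot x_0^\circ-b}{|w|^2}\,w,$$
and define the remaining quantities of sample $0$ by (6). Then $(s_0,a_0)=P^*$.

The updates of $w$ and $b$ see only the backward value $\zeta_1(P^*)$ of $z_0$. We therefore have a fixed point of the guided iteration as soon as
$$\nabla L_\rho^{\rm base}(X)+\epsilon V(X)=0.$$
Here the $(w,b)$-component of $V$ is $\nu(s^*-\zeta_1(P^*))\,(x_0(X),1)$. Its $(v,c)$-component is $-u_0\,(a^*,1)$, and its other components are zero.

The base Hessian is nonsingular, so the implicit function theorem gives a solution $X_\epsilon=X^\circ+O(\epsilon)$. Fix the data $(x_0,y_0)$ at the resulting values. Let $X^*$ be the corresponding fixed point of the enlarged problem.

Now allow the copies to differ. The tangent space at $X^*$ splits into two invariant subspaces.

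- On the first, all copies of each base sample agree. The Jacobian on this subspace converges to the one in Steps 3 and 4 as $n\to\infty$.
- On the second, the perturbations of the copies of each base sample sum to zero, and all other components vanish. The shared variables do not move to first order. The eigenvalues on this subspace therefore converge to those of $A_1$.

For large $n$, the full Jacobian consequently has a simple, strictly dominant eigenvalue in $(0,1)$. The two strict signs in (7) hold for its eigenvector. We keep the names $\mu$ and $\xi$. The inequalities (4) also hold at $X^*$ for the enlarged problem.

**Step 6: an open set of initial points.** Write $X=X^*+t\xi+\eta$, where $\eta$ lies in the complementary invariant subspace. Choose a norm on that subspace in which the Jacobian has norm $\mu'<\mu$. Let
$$U=\{0<t<t_0,\ \|\eta\|<\beta t\}.$$

Choose $\beta$ small, and then $t_0$ small. By (7), throughout $U$ the backward value of $\Delta$ is negative and the forward value is positive. The two guided choices are then the unique global minimizers in (1). The base samples also have unique nearest points, and the other subproblems are strongly convex. Thus the guided iteration coincides with dlADMM on $U$.

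One iteration gives
$$t^+=\mu t+o(t),\qquad\|\eta^+\|\le\mu'\beta t+o(t),$$
uniformly on $U$. After reducing $t_0$, the set $U$ is mapped into itself and $t^+\le\frac{1+\mu}2t$. Every run started in $U$ converges R-linearly to $X^*$.

Suppose that $z_0$ was omitted from the state. The first iteration is continuous in its initial value, the two sign conditions are strict, and the result lies in $U$. These facts persist when the initial $z_0$ is perturbed. We therefore obtain an open set in the space of all variables.

**Step 7: the limit is not critical.** At $X^*$, the derivative of $L_\rho$ in $b$ would vanish if $z_0$ were $\zeta_1(P^*)$. Since $z_0=\zeta_2(P^*)$,
$$\frac{\partial L_\rho}{\partial b}(X^*)=-\nu p\ne0.$$
This partial derivative is jointly continuous in all variables. Every limiting or Clarke subgradient therefore has this $b$-component. After reducing $t_0$, statement 3 holds with $g_0=\nu p/2$. Replacing $z_0$ by its backward value does not give a critical point either, since then $\partial L_\rho/\partial a_0=\nu q\ne0$.

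Finally, $L_\rho^{\rm base}(X_\epsilon)=\hat F(X^\circ)+O(\epsilon^2)$, because $X^\circ$ is critical. Hence
$$L_\rho(X^*)=n\hat F(X^\circ)+O(1/n)+\tfrac\nu2d(P^*)^2+\tfrac12u_0^2,\qquad|u_0|\le\frac{\nu\,d(P^*)}{|v|}.$$
By (d), the required bound on $L_\rho(X^k)$ follows when $P^*$ is close to $P^\circ$, $n$ is large and $t_0$ is small. ∎

## D Proof of Lemma 3

### D.1 Bases with Zero Objective

We treat $\lambda=1$ for general $f$, and $\lambda=0$ for sigmoid, tanh and softplus. At points near which $f$ is $C^2$, put
$$\Phi(t)=\begin{cases}(1,f(t),f'(t)),&\lambda=1,\\(1,f(t),f'(t),tf'(t)),&\lambda=0.\end{cases}$$
In each case the coordinate functions are linearly independent.

- For $\lambda=1$, a linear relation would make $f$ affine or of the form $C+C'e^{kt}$ with $C'k\ne0$. The first is excluded, and the second is not Lipschitz.
- For sigmoid and tanh, the limits $t\to\pm\infty$ eliminate the coefficients of $1$ and $f$. The other two coefficients then vanish.
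- For softplus, the limit $t\to-\infty$ eliminates the coefficient of $1$. Dividing by $f'$ and using $f/f'\to1$ eliminates that of $tf'$. Finally, $f$ and $f'$ are not proportional.

Choose points $t_j$ for which the vectors $\Phi(t_j)$ form a basis, with $f'(t_j)=0$ for at most one $j$. For $\lambda=1$, take two points in an interval on which $f'>0$, and then complete the basis. For $\lambda=0$, we have $f'>0$ everywhere.

Use each $t_j$ for two samples, with input $(t_j,\chi)$ and label $Mf(t_j)$. Set $\chi=1$ for one *marked* sample with $f'(t_j)\ne0$, to be chosen below. Set $\chi=0$ for all the others. Define $X^\circ$ by
$$w=(1,0),\quad b=c=0,\quad v=M,\quad z=t_j,\quad a=f(t_j),\quad o=y,\quad u=0,$$
and center the regularizer at these weights. Every term of $\hat F$ vanishes, and each $(s,a)$ lies on $\Gamma$.

Use dots for variations. The Hessian form of $\hat F$ is positive definite in $(\dot z,\dot a)$. Minimizing over these variables leaves
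$$\mathcal G=\lambda(|\dot w|^2+\dot v^2)+\sum_{\rm samples}\omega_je^2,$$
where, for a sample with input $(t_j,\chi)$,
$$e=Mf'(t_j)(t_j\dot w_1+\chi\dot w_2+\dot b)+f(t_j)\dot v+\dot c,\qquad\omega_j=\Big(1+\frac{M^2(1+f'(t_j)^2)}\nu\Big)^{-1}.$$

If $\mathcal G=0$, the unmarked samples and the basis property give $\dot w_1=\dot b=\dot v=\dot c=0$. The marked sample then gives $\dot w_2=0$. So $X^\circ$ is nondegenerate.

The tangent to $X(v)$ minimizes $\mathcal G$ subject to $\dot v=1$. First minimize with the further constraint $\dot w_2=0$. This problem does not depend on the marking, and the two copies of $t_j$ have the same residual $e_j$.

We claim that $f'(t_j)e_j\ne0$ for some $j$. Otherwise, at most one $e_j$ is nonzero, and the optimality condition in $\dot c$ makes that one vanish too. The condition in $\dot w_1$ then gives $\lambda\dot w_1=0$. The basis property forces $\dot v=0$, a contradiction.

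Mark a sample with this index $j$. At the constrained minimizer,
$$\partial\mathcal G/\partial\dot w_2=2\omega_jMf'(t_j)e_j\ne0.$$
The minimizer without the further constraint must therefore have $\dot w_2\ne0$. Hence $w'$ is linearly independent of $w^\circ=(1,0)$.

### D.2 A ReLU Base with Ordinary Weight Decay

Take $\Omega=\frac12(|w|^2+v^2)$ and the five samples
$$\big((\pm1,0),\,Y\pm\eta\big),\qquad\big((0,\pm2),\,Y\pm\eta\big),\qquad\big((-Z,0),\,0\big),$$
where the signs within each sample agree. The constants $\eta,Y,Z>0$ are chosen below.

Where $z>0$ for the first four samples and $z<0$ for the fifth, $\hat F$ is a polynomial. Minimizing this polynomial over $(z,a)$ gives
$$2\omega(vb+c-Y)^2+\omega\sum_{i=1}^2(ivw_i-\eta)^2+\frac{c^2}{2(1+v^2/\nu)}+\frac{|w|^2+v^2}2,\qquad\omega=\frac1{1+2v^2/\nu}.$$

For fixed $v>0$, the polynomial is a positive definite quadratic in the other variables. With $\beta_i=2/\nu+2i^2$, its minimizer has
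$$c=0,\qquad b=\frac Yv,\qquad w_i=\frac{2iv\eta}{1+\beta_iv^2},$$
and its minimum value is
$$\frac{v^2}2+\eta^2\sum_{i=1}^2\frac1{1+\beta_iv^2}.$$
As a function of $v^2$, this has positive second derivative. Choose $\eta$ so that
$$\eta^2\sum_{i=1}^2\frac{\beta_i}{(1+\beta_iM^2)^2}=\frac12.$$
The polynomial then has a critical point at $v=M$ with positive definite Hessian.

At this point, the differences $a-s$ of the first four samples do not depend on $Y$. For large $Y$, their unique nearest points on $\Gamma$ therefore have $z=(s+a)/2>0$. Next choose $Z$ so large that the fifth sample has $s<0$, which is possible because $w_1>0$. This sample has $a=0$ and $z=s$. The point is thus a nondegenerate critical point of the ReLU problem.

Finally, along the curve $X(v)$,
$$\frac{w_1}{w_2}=\frac{1+\beta_2v^2}{2(1+\beta_1v^2)}.$$
This ratio has nonzero derivative at $v=M$, because $\beta_1\ne\beta_2$. Hence $w^\circ$ and $w'$ are linearly independent. ∎
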